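# Least Served First: A Short Proof of Near-Optimal Traffic Engineering in Hybrid Software Defined Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—He and Song showed that the maximum link utilization of a hybrid software defined network in barrier mode can be approximated within $1+\omega$ by $\tilde O((\omega^{-2}+\log r)m)$ shortest-path-tree steps, where $m$ counts links and $r$ counts requests. Like the other proofs of such bounds known to us, theirs needs an estimate of the optimum and a separate procedure to obtain it. We give a self-contained proof that needs neither. Our algorithm is one loop, which serves the destination that is furthest behind and limits what it may spend. A single invariant yields the approximation ratio, and the loop ends after $O(\omega^{-2}m\log m)$ steps for $\omega\le1$, each with the same asymptotic cost as a step of He and Song. The proof covers the hybrid mode without binary search. We also obtain the bound for their original loop, once one run of ours has scaled the demands. The step bound is known from min-max resource sharing; our contribution is the simpler proof.**

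***Index Terms*—Traffic engineering, hybrid SDN, concurrent flow, resource sharing, multiplicative weights**

## I. Introduction

### A. Traffic Engineering in H-SDN

In a hybrid software defined network (H-SDN), centrally routed traffic shares links with conventional traffic. Nodes request objects, and each object is available at several sources. The controller chooses sources and paths so that the largest link utilization is as small as possible. In the *barrier mode* it owns a fixed share of every link. In the *hybrid mode* it uses whole links, on top of a given background load.

The main theorem of He and Song [1, Theorem 3] states that a $(1+\omega)$-approximate solution for the barrier mode can be computed in time

$$\tilde O\big((\omega^{-2}+\log r)\,m\cdot T_s\big),\qquad T_s=O(n\log n+m+r_{\max}).$$

Here $n$, $m$ and $r$ are the numbers of nodes, links and requests, and $r_{\max}$ is the largest number of requests at one node. The notation $\tilde O$ hides powers of $\log m$.

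### B. The Burden of Scaling

The analysis in [1] is effective only when the optimum lies in a constant range. The rest of the proof brings it there. It estimates a maximum flow for every request, rescales the demands, doubles them whenever a run lasts too long, and rescales again after a preliminary 2-approximation. Each of these devices needs its own justification and running-time bound.

### C. Contributions

We make three contributions, all in the cost model of [1], which Section IV-C spells out.

First, we prove the bound above, without the $\log r$ term, by an algorithm that has no phases and never estimates the optimum. The whole analysis is in Sections V-B and V-C. The only outside result it uses is the running time of Dijkstra's algorithm.

Second, since the theorem in [1] names a particular loop, Section V-D proves the bound for that loop too. One call to our algorithm replaces all of its scaling procedures.

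Third, we show that the same proof applies to the hybrid mode, for which [1] adds a binary search.

Section II reviews earlier work, Section III explains the idea, and Section IV fixes the model. Sections V and VI treat the two modes, and Section VII concludes.

## II. Related Works

The scheme in [1] descends from Garg and Könemann [2], with refinements by Fleischer [3] and Karakostas [4]. From [2] we take the multiplicative update, the bottleneck limit on a step, the stopping rule, and the bound on a link's load by the logarithm of its weight. From [4] we take the idea of serving all requests with a common endpoint on one tree. Selecting the nearest source on that tree comes from [1].

Young [5] gives exponential weights to demands as well as links, which favors demands that are behind. His algorithm tests a given target value. Optimization then requires an initial estimate and a two-stage search. Our count of steps is a product form of the counts in [2], [5]. Recently, Kolmogorov [6] analyzed cyclic and random service orders under mixed packing and covering constraints. His bounds concern feasibility and depend on the width of the oracle.

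Serving the client with the smallest virtual clock is a familiar rule in packet scheduling, for instance in start-time fair queueing [7].

The closest results concern min-max resource sharing, which contains our problem when each of $q$ destinations is viewed as a customer. Müller, Radke and Vygen [8] use $O((m+q)\log m\,(\omega^{-2}+\log\log m))$ oracle calls. Blankenburg [9] improves this to $O((m+q)\omega^{-2}\log m)$, which is the bound we reach. To our knowledge, both works run a phase-based algorithm on an instance that a preliminary stage has normalized.

Our argument differs in two ways. It has one loop in place of nested phases, iterations and steps. More importantly, its invariant holds for every value of the optimum. It is about as long as the classical analysis of an already normalized instance, and nothing has to be added to it. We have not found the spending limit or the resulting invariant in earlier work.

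## III. Design Rationale: Measuring a Lead by Its Cost

This section is motivation only.

A phase of [1], [2] ships one copy of every demand, so no destination gets more than one copy ahead of another. But one copy is an arbitrary unit. If the demands are large, such a lead spoils the analysis. If they are small, too many phases are needed. Scaling serves to correct this unit.

We measure a lead by its cost under the link weights. With $q$ destinations and total weight $W$, only a destination in last place is served, and it may spend at most $W/q$. All leads together then cost at most $W$, which turns out to lose only a factor $1-\epsilon$. Moreover, a step that reaches the spending limit raises $W$ by a definite factor, so there are few such steps.

## IV. Traffic Engineering in Hybrid SDNs

### A. System Model and Notations

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m\ge2$ links and capacities $c(e)>0$. A request $(j,k)$ asks for $d_j^k$ units of flow to node $j$ from a source set $S_k\subseteq V$. The flow may be split arbitrarily among simple paths from $S_k$ to $j$.

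Requests with $d_j^k=0$ or $j\in S_k$ need no link and are omitted. We assume that some request remains and that each has a path, since otherwise the problem is trivial or infeasible. Let $J$ be the set of nodes with requests, and let $q=|J|$. Every node of $J$ has an incoming link, so $q\le m$.

A *routing* of $j\in J$ is a choice of path flows that meets every request at $j$ exactly. The routings of $j$ form a compact convex set $X_j$. Oversupplying a request never helps, so exactness loses nothing.

### B. Traffic Engineering in the Two Modes

In barrier mode, link $e$ offers capacity $c'(e)=\eta c(e)$ for a given $\eta>0$. A path flow $f$ has the utilization vector $u(f)$ given by

$$u_e(f)=\frac1{c'(e)}\sum_{P\ni e}f(P).$$

The map $u$ is linear, and $u(f)$ is nonnegative and nonzero for every routing $f$. The problem is to attain

$$\lambda^*=\min_{x_j\in X_j\ (j\in J)}\ \max_{e\in E}\ \sum_{j\in J}u_e(x_j).\tag{1}$$

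In hybrid mode we take $c'=c$, and link $e$ carries background traffic $b(e)\ge0$. The problem becomes

$$\min_{x_j\in X_j\ (j\in J)}\ \max_{e\in E}\ \Big(\frac{b(e)}{c(e)}+\sum_{j\in J}u_e(x_j)\Big).\tag{2}$$

### C. Cheapest Routings and the Cost Model

Given link weights $w_e>0$, the *price* of a routing $f$ is $w\cdot u(f)$. It equals the sum of flow times length over all paths, where link $e$ has length $w_e/c'(e)$. A cheapest routing of $j$ therefore sends each request along a shortest path from its nearest source.

One run of Dijkstra's algorithm from $j$ in the reversed graph finds a tree containing these paths, in time $O(n\log n+m)$ [10]. We place each demand at its nearest source and accumulate from the leaves to the root to obtain $u(f)$. The total time is $T_s=O(n\log n+m+r_{\max})$.

This accounting uses the same conventions as the bound in [1]. Arithmetic has unit cost, a routing is stored as a tree together with its chosen sources, and choosing a source is charged constant time per request. The last convention is exact for source sets of bounded size. If long source lists must be scanned, then $r_{\max}$ should be read as $\max_j\sum_k|S_k|$, summed over the requests at $j$, both in [1] and here. Our bounds on the number of steps do not depend on these conventions.

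## V. Algorithm for Barrier Traffic Engineering

### A. The Least-Served-First Algorithm

Each destination $j$ has an accumulated flow $y_j$ and a clock $t_j$, which records how many copies of its demands $y_j$ delivers. It also keeps the price $p_j$ of its latest routing. Throughout, we write

$$W=\sum_{e\in E}w_e,\qquad T=\min_{j\in J}t_j.$$

---

**Algorithm LSF**

**Input:** An instance of (1) and an accuracy $0<\epsilon\le1/2$

**Output:** Routings $x_j\in X_j$ for all $j\in J$

1. Set $w_e\leftarrow1$ for all $e$, and $y_j,t_j,p_j\leftarrow0$ for all $j$.
2. **while** $W<M:=(2m)^{1/\epsilon}$ **do**
3. &emsp; Choose $j$ with $t_j=T$.
4. &emsp; Find a cheapest routing $f$ of $j$. Set $g\leftarrow u(f)$ and $p_j\leftarrow w\cdot g$.
5. &emsp; Set $\sigma\leftarrow\min\{\,1/\max_e g_e,\ \ W/(q\,p_j)\,\}$.
6. &emsp; Set $y_j\leftarrow y_j+\sigma f$ and $t_j\leftarrow t_j+\sigma$.
7. &emsp; Set $w_e\leftarrow w_e(1+\epsilon\sigma g_e)$ for all $e$.
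8. **return** $x_j=y_j/t_j$ for all $j$.

---

A *step* is one pass through lines 3–7. It increases $W$ by exactly $\epsilon\sigma p_j$. Neither the weights nor $T$ ever decrease.

### B. Correctness and Approximation

*1) Termination:* If the first term in line 5 is the minimum, some weight is multiplied by $1+\epsilon$. Otherwise $W$ is multiplied by $1+\epsilon/q$, and hence $W^q$ by at least $1+\epsilon$. So every step multiplies $W^q\prod_e w_e$ by at least $1+\epsilon$. This product is initially at least 1, and it is below $M^{m+q}$ whenever a step begins. We have proved the following.

**Theorem 1.** *LSF stops after at most $1+(m+q)\log_{1+\epsilon}M=O((m+q)\epsilon^{-2}\log m)$ steps.*

*2) The Invariant:* Let $x^*$ be an optimal solution. Each $p_j$ is either zero or a minimum price under weights no larger than the current ones. Thus, at every moment,

$$\sum_j p_j\le\sum_j w\cdot u(x_j^*)\le\lambda^*W.\tag{3}$$

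We subtract from $W$ the part caused by service beyond time $T$, and define

$$F=W-\epsilon\sum_j p_j\,(t_j-T).$$

If $j$ has been served, its latest step started from the minimum clock at that time. Hence $t_j-T$ is at most the size $\sigma$ of that step, and line 5 gives $p_j(t_j-T)\le W/q$. The same bound holds if $j$ has not been served. Between steps, therefore,

$$(1-\epsilon)W\le F.\tag{4}$$

Now follow $F$ through a step that serves $j$, updating $T$ last.

- Overwriting $p_j$ leaves $F$ unchanged, because $t_j-T=0$.
- Raising $t_j$ by $\sigma$ and $W$ by $\epsilon\sigma p_j$ leaves $F$ unchanged, because the two changes cancel.
- Raising $T$ to its new value $T+\Delta$ adds $\epsilon\Delta\sum_i p_i$ to $F$.

Put $\mu=\epsilon\lambda^*/(1-\epsilon)$, and let $F$ and $W$ denote the values before the step. By (3), applied just after line 4, and by (4),

$$F_{\rm new}\le F+\epsilon\Delta\lambda^*W\le(1+\mu\Delta)F\le\exp(\mu\Delta)\,F.$$

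Initially $F=m$ and $T=0$. So after every step,

$$(1-\epsilon)W\le F\le m\exp(\mu T).\tag{5}$$

*3) The Ratio:* At termination, $\ln(2m)\le\epsilon\ln W$. Since $\epsilon\le1/2$, inequality (5) gives $\ln W\le\ln(2m)+\mu T$. Consequently

$$\mu T\ge(1-\epsilon)\ln W>0.\tag{6}$$

All clocks are therefore positive. Each $x_j$ is a convex combination of routings of $j$, so $x_j\in X_j$.

In every step $0\le\sigma g_e\le1$, so $1+\epsilon\sigma g_e\ge(1+\epsilon)^{\sigma g_e}$ by convexity. Multiplying over all steps and taking logarithms gives

$$\sum_j u_e(y_j)\le\frac{\ln w_e}{\ln(1+\epsilon)}.\tag{7}$$

We combine (6) and (7) with $t_j\ge T$, $w_e\le W$ and $\ln(1+\epsilon)\ge\epsilon(1-\epsilon)$. For every link $e$,

$$\sum_j u_e(x_j)\le\frac{\ln W}{T\ln(1+\epsilon)}\le\frac{\mu}{(1-\epsilon)\ln(1+\epsilon)}\le\frac{\lambda^*}{(1-\epsilon)^3}.\tag{8}$$

This establishes the approximation guarantee.

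**Theorem 2.** *The output of LSF meets every demand and has maximum utilization at most $(1-\epsilon)^{-3}\lambda^*$.*

### C. Running Time

Given $\omega>0$, take $\epsilon=\omega/(3+3\omega)$. Then $\epsilon<1/3$ and $(1-\epsilon)^3\ge1-3\epsilon=1/(1+\omega)$.

A step computes one cheapest routing, appends it with its coefficient $\sigma$ to the list representing $y_j$, and does $O(m+q)$ further work. Line 8 only rescales these coefficients. As $q\le m$, Theorems 1 and 2 yield the main result.

**Theorem 3.** *For every feasible instance of (1) and every $\omega>0$, LSF computes a $(1+\omega)$-approximate solution in time*

$$O\big((1+\omega^{-1})^2\,m\log m\cdot T_s\big)$$

*in the cost model of Section IV-C.*

In [1], $\omega$ has the same order as $\epsilon<1$. Our bound is then $\tilde O(\omega^{-2}m\cdot T_s)$, which is that of [1, Theorem 3] without the $\log r$ term.

### D. The Original Loop of He and Song

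Theorem 3 does not depend on this subsection. Here we obtain the same bound for Algorithm 1 of [1], using the phase estimate of [2], which we prove again.

Run LSF with $\omega=1$, and divide all demands by the maximum utilization it achieves. The scaled instance has $1/2\le\lambda^*\le1$, and scaling a solution back preserves its approximation ratio. Choose $\epsilon$ for the desired $\omega$ as in Section V-C, and put

$$L=\frac1\epsilon\ln\frac{(1+\epsilon)m}{1-\epsilon},\qquad K=\frac{L}{\ln(1+\epsilon)}=O(\epsilon^{-2}\log m).$$

The parameter $\delta$ of [1] equals $(1+\epsilon)\exp(-L)$, and its lengths are $l(e)=\delta w_e/c'(e)$. In our notation, its loop starts from $w_e=1$ and performs lines 4, 6 and 7. In phase $i$ it visits the destinations in turn and serves each $j$ until $t_j=i$, using $\sigma=\min\{1/\max_e g_e,\ i-t_j\}$. It stops as soon as $W\ge\exp(L)/(1+\epsilon)$. Its solution to (1) is $y/T$, with value $\lambda=K/T$.

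Consider a phase, complete or not, that takes the total weight from $W$ to $W'$ and ends with weights $w'$. Each $j$ receives at most one copy of its demands, at prices at most $w'\cdot u(x_j^*)$. Hence $W'-W\le\epsilon\lambda^*W'$. At most $T+1$ phases begin, so at termination

$$W\le m(1-\epsilon\lambda^*)^{-(T+1)}\le\frac{m\exp(\mu T)}{1-\epsilon}.$$

The last inequality holds because, for $\lambda^*\le1$, the factor $(1-\epsilon\lambda^*)^{-1}$ is at most both $1+\mu$ and $(1-\epsilon)^{-1}$. The stopping rule now gives $\mu T\ge(1-\epsilon)L$. As in (8), we get $K/T\le(1-\epsilon)^{-3}\lambda^*$.

All weights remain below $\exp(L)$. By (7), the flow $y/T$, which supplies at least every demand, has utilization at most $K/T$. In particular $K/T\ge\lambda^*\ge1/2$, so $T\le2K$. At most $mK$ steps multiply a weight by $1+\epsilon$. Every other step completes a visit, so there are at most $q(T+1)$ of those. The total is $O(mK)$, which proves the following.

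**Corollary 4.** *After the demands are scaled by one run of LSF with $\omega=1$, Algorithm 1 of [1] has the guarantee of Theorem 3. The time bound includes the scaling run.*

## VI. Algorithm for Hybrid Traffic Engineering

Section V-B uses nothing about paths. It needs only compact convex sets $X_j$, a linear utilization map that is nonnegative and nonzero on them, and a way to find a cheapest element of each. This is the resource sharing viewpoint of [8], [9], in which background traffic is one more customer.

If $b=0$, problem (2) is an instance of (1). Otherwise, add to $J$ an artificial destination $0$ whose only routing is the background traffic, with utilization $b(e)/c(e)$ on link $e$. Problem (1) for the enlarged set is exactly (2). A step serving $0$ takes $O(m)$ time, and now $q\le m+1$. Since $X_0$ is a single point, line 8 returns the background traffic unchanged. Theorems 1 and 2 therefore give the following.

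**Theorem 5.** *For every feasible instance of (2) and every $\omega>0$, one run of LSF computes a $(1+\omega)$-approximate solution in time $O((1+\omega^{-1})^2m\log m\cdot T_s)$, in the cost model of Section IV-C.*

## VII. Concluding Remarks

We have proved the approximation theorem of He and Song with one loop and one invariant. Serving the last destination first and limiting its spending removes the need for phases, initial estimates, demand doubling and preliminary runs. In the hybrid mode it also removes the binary search.

Our results are worst-case operation counts. We have not measured how LSF compares with phase-based implementations on real networks.
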